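# The Approximation Threshold of Multi-LLM Query Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker buys conditionally independent responses from several large language models (LLMs) to identify one of $L$ labels, with error at most $\alpha$ under every label. Dean, Zhang, Jasin and Liu (2026) showed that minimizing the cost is NP-hard, and gave an approximation scheme for fixed $L$ and sufficiently small $\alpha$. We study the best polynomial-time approximation ratio when $L$ is part of the input, allowing for the cost of rounding query counts. Let $\gamma=\log L/\log(1/\alpha)$. For the maximum-a-posteriori (MAP) rule with a uniform prior, the threshold is $(1+o(1))(2+\gamma)$ whenever $\alpha\to0$. A convex program attains this ratio, and improving its leading constant is NP-hard. If the aggregator may be designed together with the plan, the ratio falls exponentially, to $O(\log(2+\gamma))$, even with label-specific tolerances. At any fixed tolerance $\alpha\le1/16$, the threshold is $\Theta(\log L)$ for MAP and $\Theta(\log\log L)$ for a designed aggregator.

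*Keywords: large language models, query optimization, hardness of approximation, hypothesis testing*

## 1 Introduction

Systems that classify with LLMs often send one item to several models, several times each, and pool the answers. The models differ in price and in the labels they confuse, so the number of calls to each must be planned. In product categorization or medical coding there may be thousands of labels, and a rare label may need as much protection as a common one.

Dean et al. (2026) formulate this task as cost minimization with one error constraint per label. Their NP-hardness proof uses a growing number of labels. Their algorithm is polynomial only for a fixed number of labels, and it matches the true optimum only in a limit where the tolerances shrink on a fixed instance. The regime in which they prove the problem hard thus has neither an approximation guarantee nor an inapproximability bound. **We ask two questions about this regime:**

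*(i) What is the best approximation ratio achievable in polynomial time, as a function of the number of labels and the tolerance?*

*(ii) How much of the difficulty comes from fixing the aggregation rule in advance?*

### 1.1 Our Main Results and Contributions

An algorithm has ratio $\rho$ if its plan costs at most $\rho$ times the sum of the optimum and the price of one query to every model. Some such rounding allowance is necessary (Remark 1). The table gives the best possible ratios under standard complexity assumptions.

| Tolerance | MAP, uniform prior | Designed aggregator |
|---|---|---|
| $\gamma\to0$ | $2$ | $2$ |
| $\alpha\ge$ an inverse polynomial in $L$, with $\gamma$ a constant | $2+\gamma$ | $\Omega\big(\frac{\log\gamma}{\log\log\gamma}\big)$ and $O(\log\gamma)$, for large $\gamma$ |
| $\alpha\le1/16$ fixed | $\Theta(\log L)$ | $\Theta(\log\log L)$ |

**The exact threshold for MAP.** Fixing one particular Chernoff tilt for all pairs of labels makes the surrogate of Dean et al. convex. The resulting algorithm has ratio $(2+\gamma)(1+O(1/\log(1/\alpha)))$, with no instance-dependent constants (Theorem 3). We prove a matching lower bound at every efficiently computable rate of decay of $\alpha$ (Theorem 1). In particular, there is no approximation scheme for unbounded $L$, even at $\alpha=2^{-L}$.

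**An exponential gain from designing the aggregator.** We give a randomized algorithm with ratio $O(\log(2+\gamma))$ for arbitrary label-specific tolerances (Theorem 4). It uses linear constraints on sets of labels. Its aggregator doubles as a separation routine: when the aggregator stalls in simulation, it exhibits a violated constraint.

**Hardness for every aggregator.** At fixed tolerance, the ratio $O(\log\log L)$ cannot be improved. At polynomially small tolerance, it is optimal up to a factor $\log\log\gamma$ (Theorem 2).

### 1.2 Notations

We write $\log$ for the base-two logarithm, $\ln$ for the natural logarithm, and $[K]=\{1,\dots,K\}$. For positive distributions $P,Q$ on a finite set and $s\in[0,1]$, let

$$\psi_s(P,Q)=-\log\sum_x P(x)^{1-s}Q(x)^s .$$

This quantity is nonnegative, additive over products, convex in $Q$ and concave in $s$. It vanishes at $s=0$ and $s=1$.

## 2 Literature Review

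**Multi-LLM systems.** The closest work is Dean et al. (2026), whose model and union–Chernoff bound we use. Huang et al. (2025) select an ensemble of LLMs under a budget. Li et al. (2026) study sequential queries with two labels and show that two models are asymptotically sufficient. We study plans fixed in advance, with many labels.

**Information selection.** Krause and Guestrin (2005) give tight guarantees for maximizing information gain. Krause and Guestrin (2009) show that exactly optimizing the value of information is PP-hard in naive Bayes models. Bhargav et al. (2025) analyze greedy source selection with misclassification penalties. Nitinawarat et al. (2013) characterize the best open-loop error exponent for a fixed set of hypotheses. These works do not determine the approximability of cost under per-label error constraints.

**Testing and prediction.** Pensia et al. (2024) characterize the sample complexity of binary testing using asymmetric tilts, and our pair constraints follow the same principle. Our set constraints adapt the sphere-packing argument of Shannon et al. (1967). Our forecasts are the averaged Bayesian predictors of Yang and Barron (1999), analyzed by a standard exponential martingale. The planner combines multiplicative weights (Arora et al. 2012) with the round-or-cut approach of Carr et al. (2000).

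**Hardness of covering.** We reduce from set cover (Moshkovitz 2015; Dinur and Steurer 2014) and hypergraph vertex cover (Dinur et al. 2005). One construction uses complementary halves, as in Lund and Yannakakis (1994), together with the small-bias space of Alon et al. (1992).

## 3 Model and Preliminary Analysis

The label lies in a set $\mathcal Y$ of size $L\ge2$. A query to model $m\in[K]$ costs $c_m>0$. Under label $y$, it returns an independent draw from a strictly positive distribution $p_{m,y}$ on a finite alphabet. Any two labels have different distributions under some model. All data are rational and listed explicitly.

A *plan* is a vector $r\in\mathbb Z_{\ge0}^K$, with cost $C(r)=\sum_m c_mr_m$. An *aggregator* is a possibly randomized map from the responses to a label. Given tolerances $\alpha_y\in(0,1/16]$, a plan and aggregator are *feasible* if the error probability under each $y$ is at most $\alpha_y$. We consider two problems.

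- In the **MAP problem** of Dean et al., the aggregator is the MAP rule for a given positive prior $\pi$. The minimum cost is $\mathrm{OPT}_{\mathrm{MAP}}$.
- In the **design problem**, the aggregator is chosen along with the plan. The minimum cost is $\mathrm{OPT}\le\mathrm{OPT}_{\mathrm{MAP}}$.

Put $c_\Sigma=\sum_m c_m$, $c_{\min}=\min_m c_m$ and $\gamma=\log L/\log(1/\max_y\alpha_y)$. A *reference* $Q=(Q_m)_{m\in[K]}$ consists of one positive distribution on each model's alphabet. For real $r\ge0$, define

$$\Psi_s(r;y,Q)=\sum_m r_m\,\psi_s(p_{m,y},Q_m).$$

We write $\Psi_s(r;y,z)$ when $Q_m=p_{m,z}$ for all $m$.

**Definition 1 (Ratio).** An algorithm for either problem has *ratio* $\rho$ if it returns a feasible solution of cost at most $\rho\,(\text{optimum}+c_\Sigma)$.

**Remark 1.** Without the term $c_\Sigma$, integrality alone makes both problems as hard as set cover. Give each element two labels, and let a model separate them exactly when its set contains the element. Definition 1 sets this obstruction aside, like the asymptotic ratio in bin packing. The scheme of Dean et al. also incurs an additive multiple of $c_\Sigma$.

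### 3.1 Hardness Results

The next two theorems hold with unit costs, a common tolerance $\alpha$, and polynomially bounded optima. They assume $\mathrm P\ne\mathrm{NP}$, or $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for randomized algorithms. Functions $\alpha(L)$ are assumed computable in time polynomial in $L$. All proofs are in the appendices.

**Theorem 1 (Hardness for MAP).** Consider the MAP problem with a uniform prior.

(a) If $\alpha=\alpha(L)\to0$ and $\varepsilon>0$, no polynomial-time algorithm has ratio $(1-\varepsilon)(2+\gamma)$.

(b) For each fixed $\alpha$ there is $c>0$ such that no polynomial-time algorithm has ratio $c\log L$.

The reduction uses two kinds of evidence. One rules out the rivals of a default label, and the other raises an alarm when a rival is true. Either is sufficient at unit cost. A mixture of almost one unit of the first and almost $1+\gamma$ units of the second still misleads MAP. A planner who cannot solve set cover is forced to buy such a mixture for some group of labels.

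**Theorem 2 (Hardness for every aggregator).** Consider the design problem.

(a) If $\alpha=\alpha(L)$ makes $\gamma\to0$, and $\varepsilon>0$, no polynomial-time algorithm has ratio $2-\varepsilon$.

(b) There is $c>0$ such that, for every sufficiently large constant $\Gamma$, no polynomial-time algorithm has ratio $c\log\Gamma/\log\log\Gamma$ on instances with $\gamma\le\Gamma$.

(c) For each fixed $\alpha$ there is $c>0$ such that no polynomial-time algorithm has ratio $c\log\log L$.

## 4 Query Design: Surrogate Problems

Both algorithms start from a lemma that converts the error probabilities of a test into a bound on $\psi_s$.

**Lemma 1 (From errors to exponents).** Let $\phi$ be a function with values in $[0,1]$. For all $s\in[0,1]$,

$$2^{-\psi_s(P,Q)}\le(\mathbb E_P\phi)^{1-s}+(\mathbb E_Q[1-\phi])^{s}.\tag{1}$$

If $\mathbb E_P\phi\le2^{-a}$ and $\mathbb E_Q[1-\phi]\le2^{-b}$ with $a,b\ge4$, then

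$$\psi_s(P,Q)\ge\Big(1-\frac2{\min\{a,b\}}\Big)\min\{(1-s)a,\;sb\}.\tag{2}$$

### 4.1 A Convex Surrogate for MAP

Let the tolerance be a common value $\alpha=2^{-t}$. Measure the skew of the prior by $\beta=\log(\pi_{\max}/\pi_{\min})/t$, which is zero for a uniform prior. Set

$$s^*=\frac{1+\gamma+\beta}{2+\gamma+2\beta},$$

and consider the convex program

$$\min_{r\in\mathbb R^K_{\ge0}}C(r)\quad\text{s.t.}\quad\sum_{z\ne y}2^{-\Psi_{s^*}(r;y,z)}\le\alpha\,\frac{\pi_{\min}}{\pi_{\max}}\qquad\forall y\in\mathcal Y.\tag{3}$$

**Theorem 3 (MAP guarantee).** Solving (3) and rounding up gives, in deterministic polynomial time, a MAP-feasible plan of cost at most

$$(2+\gamma+2\beta)\,\frac{t+1}{t-2}\;\mathrm{OPT}+2c_\Sigma .$$

The symmetric tilt $s=1/2$ combined with a worst-pair bound would give $2+2\gamma$ for a uniform prior. The improvement comes from the fact that a feasible aggregator already divides each label's error allowance among its rivals. The tilt $s^*$ preserves that division, although the algorithm does not know it.

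### 4.2 Upper Bound Construction for the Design Problem

Pairwise information cannot give a ratio below order $\log L$ at fixed tolerance, as the next example shows.

**Example 1.** Let $\mathcal Y=\mathbb F_2^D$. The first model names the true label with probability $L/(2L+2)$, names each other label with probability $1/(2L+2)$, and otherwise abstains. The second reports a uniform $u\in\mathbb F_2^D$ and the bit $\langle u,y\rangle$, flipped with probability $1/(L+1)$. For every pair of labels, the two models have the same likelihood-ratio distribution. At fixed $\alpha$, plurality voting on the first needs $O(1)$ queries. The second needs at least $\log L-1$, since each query reveals at most one bit.

We therefore add constraints on sets of labels. Let $t_y\ge4$ be the largest power of two with $\alpha_y\le2^{-t_y}$, so that $\alpha_y>2^{-2t_y}$. Let $\mathcal Y_t=\{y:t_y=t\}$. The *pair constraints* are

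$$\Psi_{t_y/(t_y+t_z)}(r;y,z)\ge\frac{\tau_{yz}}2,\qquad\text{where }\tau_{yz}=\frac{t_yt_z}{t_y+t_z},\quad y\ne z.\tag{4}$$

The *set constraints* are indexed by $t$, an integer $h\ge2t$, a set $S\subseteq\mathcal Y_t$ of size $2^h$, and a reference $Q$:

$$\frac1{|S|}\sum_{y\in S}\Psi_{t/h}(r;y,Q)\ge\frac t4.\tag{5}$$

**Proposition 1 (Validity).** Every plan that admits a feasible aggregator satisfies (4) and (5).

Constraint (5) says that few labels lie close to any one reference. An aggregator can thus shorten its list of candidates by finding a reference close to the true label.

Fix a real vector $r\ge0$. A *block* consists of $\lfloor128r_m\rfloor+1$ queries to each model $m$, in a fixed order. Given a nonempty list $S$, start with the uniform prior on $S$ and update it after each response in the block. Before each query, record the posterior predictive distribution of its response. Let $\widehat Q_m$ be the average of the distributions recorded for model $m$. We call $\widehat Q$ the *forecast* from $S$.

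**Lemma 2 (Forecast accuracy).** If $y\in S$, then for every $s\in[0,1]$ and $x>0$,

$$\Pr\nolimits_y\big(128\,\Psi_s(r;y,\widehat Q)\ge s\log|S|+x\big)\le2^{-x}.$$

Let $J\ge1$ be the least integer with $2^J\min_yt_y\ge\log L$. Then $J\le2+\log(1+\gamma)$. The *score* of $y$ on $J$ blocks is $2^{8Jt_y}$ times their likelihood under $y$.

**Algorithm 1 (Aggregator on $4J$ blocks).**

1. For each $t<\log L$ with $\mathcal Y_t\neq\emptyset$, put $h_i=2^{i+1}Jt$. Initialize lists $S_J=\mathcal Y_t$ and $S_0=\dots=S_{J-1}=\emptyset$. Process the first $2J$ blocks in turn. For each block and each $i<J$:
   - Compute the forecast $\widehat Q$ from $S_{i+1}$ as it stood before this block. Skip $i$ if that list was empty.
   - Form the ball $\mathcal B=\{y\in\mathcal Y_t:\Psi_{t/h_i}(r;y,\widehat Q)\le t/16\}$.
   - If $|\mathcal B|<2^{h_i}$, add $\mathcal B$ to $S_i$. Otherwise record an *overflow* and add nothing.
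2. On the next $J$ blocks, keep the highest-scoring label from each final list $S_0$, and from the set $\{y:t_y\ge\log L\}$.
3. On the last $J$ blocks, output the highest-scoring label among those kept.

Ties and empty choices are resolved arbitrarily. To permit finite precision, $\mathcal B$ is computed by a fixed numerical test that may also admit labels with values up to $t/12$.

**Proposition 2 (Statewise error).** Suppose each left side of (4) is at least a quarter of its right side. Under label $y$, Algorithm 1 errs with probability at most

$$\alpha_y/2+\mathbf 1\{t_y<\log L\}\,\Pr\nolimits_y(\text{overflow}).$$

Each successful block roughly halves the logarithm of the size of the shortest list containing the true label. This accounts for the iterated logarithm.

### 4.3 Approximation Algorithm for the Design Problem

Normalize each constraint in (4) and (5) as $g\cdot r\ge1$. Call it a *cut* for $r$ if $g\cdot r\le1/3$. Any overflow yields a cut, by taking $2^{h_i}$ labels from $\mathcal B$ and the reference $\widehat Q$.

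Let $\Lambda=\lceil\log(1/p_{\min})\rceil+1$, where $p_{\min}$ is the smallest response probability. Fix a failure probability $\zeta\in(0,1)$.

**Algorithm 2 (Planner).** For $B=c_{\min},2c_{\min},4c_{\min},\dots$, set $w=(1,\dots,1)$ and repeat the following steps $\lceil6\Lambda B\log K/c_{\min}\rceil+1$ times.

1. Set $r_m=Bw_m/(c_m\sum_{m'}w_{m'})$.
2. Evaluate the pair constraints accurately enough either to find a cut or to certify $g\cdot r\ge1/4$ for all of them.
3. If $r$ is the $j$th candidate overall, simulate Step 1 of Algorithm 1 on $\lceil2L^2(j+\log(1/\zeta))\rceil$ independent data sets under each label with $t_y<\log L$. Record a cut if an overflow occurs.
4. If no cut was found, return $4J$ blocks and Algorithm 1.
5. Otherwise round a cut $g$ up to a rational $g'\le\Lambda$ with $g'\cdot r\le1/2$. Multiply each $w_m$ by $1+c_{\min}g'_m/(\Lambda c_m)$.

**Theorem 4 (Design guarantee).** Algorithm 2 returns a plan of cost at most

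$$1024\,\big(2+\log(1+\gamma)\big)\,(\mathrm{OPT}+c_\Sigma).$$

The plan and its aggregator are feasible with probability at least $1-\zeta$. The expected running time is polynomial in the input length, $\mathrm{OPT}/c_{\min}$ and $\log(1/\zeta)$.

The quantity $\mathrm{OPT}/c_{\min}$ bounds the number of queries in an optimal plan. The scheme of Dean et al. depends on a bound of the same kind. It is polynomial in all our hard instances, so the upper and lower bounds concern the same class of algorithms.

## 5 Conclusion

With many labels, the approximability of query planning depends on the aggregator. For MAP with a uniform prior, a convex surrogate attains the optimal ratio $2+\gamma$. Designing the aggregator lowers the ratio to $O(\log(2+\gamma))$, which is optimal at fixed tolerance.

A factor $\log\log\gamma$ remains between Theorems 2(b) and 4, and the constant in Theorem 4 is not optimized. Our MAP results assume a common tolerance. The hard instances use growing alphabets and likelihood ratios, so restricted classes of models may allow better ratios.

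## References

Alon N, Goldreich O, Håstad J, Peralta R (1992) Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3.

Arora S, Hazan E, Kale S (2012) The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing* 8.

Bhargav J, Sundaram S, Ghasemi M (2025) Robust information selection for hypothesis testing with misclassification penalties. arXiv:2502.14738.

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *SODA*.

Dean A, Zhang Z, Jasin S, Liu Y (2026) Multi-LLM query optimization. arXiv:2603.24617.

Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Computing* 34.

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *STOC*. arXiv:1305.1979.

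Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Huang K, Shi Y, Ding D, Li Y, Fei Y, Lakshmanan L, Xiao X (2025) ThriftLLM: On cost-effective selection of large language models for classification queries. *PVLDB* 18.

Krause A, Guestrin C (2005) Near-optimal nonmyopic value of information in graphical models. *UAI*.

Krause A, Guestrin C (2009) Optimal value of information in graphical models. *JAIR* 35.

Li G, Liang A, Liu M, Lei M, Jasin S, Yang F, Baxi P (2026) Sequential sampling for binary classification: Two LLMs are (almost) all you need. arXiv:2604.01086.

Lovász L (1975) On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13.

Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. *JACM* 41.

Moshkovitz D (2015) The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing* 11.

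Nitinawarat S, Atia G, Veeravalli VV (2013) Controlled sensing for multihypothesis testing. *IEEE Trans. Automatic Control* 58.

Pensia A, Jog V, Loh PL (2024) The sample complexity of simple binary hypothesis testing. arXiv:2403.16981.

Shannon CE, Gallager RG, Berlekamp ER (1967) Lower bounds to error probability for coding on discrete memoryless channels, I. *Information and Control* 10.

Yang Y, Barron A (1999) Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.

# Appendices

## A Proofs for Section 3

### A.1 Two tools

**Set cover.** For every $\varepsilon>0$, it is NP-hard to approximate set cover within $(1-\varepsilon)\ln n$, where $n$ is the instance size (Dinur and Steurer 2014, Corollary 1.5). Write $U$ for the universe, $U_1,\dots,U_K$ for the sets, and $k$ for the minimum cover size. We assume $n$ is large and write $m\ni e$ for $e\in U_m$.

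**Lemma 3.** Let $x\ge0$ satisfy $\sum_mx_m\le Ak$. Suppose every element $e$ has $\max_{m\ni e}x_m\ge\delta$ or $\sum_{m\ni e}x_m\ge\lambda$. Then one can find in polynomial time a cover of size at most

$$\Big(\frac A\delta+\frac{A(1+\ln n)}\lambda\Big)k.$$

*Proof.* Take the at most $Ak/\delta$ sets with $x_m\ge\delta$. The vector $x/\lambda$ fractionally covers the remaining elements. The greedy algorithm covers them within a factor $1+\ln n$ of any fractional cover (Lovász 1975). ∎

**Removing zeros.** Our constructions contain zero probabilities, which we remove as follows. Each reduction considers only plans with at most $M$ queries, for a polynomial bound $M$. Let $D$ be a common denominator of the response probabilities. Mix every response distribution with the uniform distribution on its model's alphabet, giving the latter weight $\alpha/(8MD^M)$. This number has polynomially many bits.

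Each transcript distribution moves by at most $\alpha/(8D^M)$ in total variation. The original likelihoods are multiples of $D^{-M}$, so strict inequalities between them persist. It therefore suffices to prove the following before perturbation.

- For feasibility: each label, when true, is the unique most likely label with probability at least $1-\alpha/2$.
- For MAP-infeasibility: some label, when true, is strictly less likely than another with probability at least $2\alpha$.
- For infeasibility of all aggregators: each aggregator errs with probability at least $2\alpha$ under some label.

### A.2 Proof of Theorems 1 and 2(a)

**Construction.** Fix a constant $\delta\in(0,1/20]$ and let $N=n^{\lceil3/\delta\rceil}$. The labels are triples $(e,j,i)$ with $e\in U$, $j\in\{0,\dots,K\}$ and $i\in\{0,\dots,N\}$. Thus $\log N\ge(1-\delta)\log L$. We call $(e,j)$ the *group*, and $i=0$ its *default* label.

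Put $t=\log(1/\alpha)$. Choose an integer $R$ and a rational $\nu\in(0,1)$ such that

$$T_1:=R\log\frac N{N-1}\in[\log N+t+2,\ \log N+t+3],\qquad T_2:=R\log\frac1{1-\nu}\in[t+2,\ t+3].$$

Both can be computed in polynomial time, and $K\le\delta R$.

There is one unit-cost model for each set. Under label $(e,j,i)$, model $m$ always reports the group. If $e\notin U_m$, it reports nothing else. If $e\in U_m$, it behaves in one of two ways.

- If $m\le j$, it is a *sampler* and reports a uniform symbol from $[N]\setminus\{i\}$.
- If $m>j$, it is an *alarm*. For $i\ge1$ it reports $i$ with probability $\nu$. In all other cases it is silent.

Suppose a plan makes $R_1$ sampler queries and $R_2$ alarm queries in a group. Put $a=T_1R_1/R$ and $b=T_2R_2/R$. If no alarm sounds and symbol $i$ is never sampled, the likelihood ratio of label $i$ to the default is exactly $2^{a-b}$.

**A cover gives a feasible plan.** Query each set of a minimum cover $R$ times. In each group, either $R_1\ge R$, or $R_1=0$ and $R_2\ge R$.

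Suppose $R_1=0$. When the default is true, it is the unique most likely label. Any other true label is revealed by an alarm, except with probability $2^{-b}\le\alpha/4$.

Suppose $R_1\ge R$. Every symbol that can be sampled appears, except with probability $N2^{-a}\le\alpha/4$. A true default is then the only consistent label. A true label $i\ge1$ has only the default as a possible rival. It strictly beats the default unless $b\ge a$ and no alarm sounds, which has probability at most $2^{-a}\le\alpha/4$.

Hence $\mathrm{OPT}\le\mathrm{OPT}_{\mathrm{MAP}}\le kR$.

**A feasible plan gives a cover.** For a plan $r$, put $x_m=r_m/R$ and

$$\lambda=(1-2\delta)\Big(1+\frac{T_1}{T_2}\Big)\ \ge\ (1-3\delta)(2+\gamma)\frac t{t+3}.$$

Suppose an element $e$ has $x_m<\delta$ for all $m\ni e$, and $w:=\sum_{m\ni e}x_m<\lambda$. We show that $r$ is infeasible. If $w=0$, the labels within a group $(e,j)$ are indistinguishable, so assume $w>0$.

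Take the least $j$ for which $a>b$ in group $(e,j)$. It exists and is positive, since $b=0$ at $j=K$ and $a=0$ at $j=0$. In group $(e,j-1)$ we have $a\le b$, so the samplers there have total $x$-weight at most $wT_2/(T_1+T_2)\le1-2\delta$. Passing to $j$ adds less than $\delta$. Therefore, in group $(e,j)$,

$$b<a\le(1-\delta)T_1.\tag{6}$$

Under the default, let $X$ count the symbols that are never sampled. Its mean is

$$\mu=N2^{-a}\ge N^\delta\alpha/8\ge4\alpha .$$

Since $1-2/N\le(1-1/N)^2$, we have $\mathbb EX^2\le\mu+\mu^2$. Thus $\Pr(X>0)\ge\mu/(1+\mu)\ge2\alpha$. On this event an unsampled label strictly beats the default, so $r$ is MAP-infeasible.

If $\gamma\to0$, then (6) also gives $a\le t-2$ for large $n$. The transcript distributions of the default and of label $1$ have overlap $\sum\min\{P_0,P_1\}=2^{-a}\ge4\alpha$. Every aggregator then errs with probability at least $2\alpha$ under one of these labels.

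**Conclusion.** An algorithm with ratio $\rho$ returns a feasible plan with $\sum_mx_m\le Ak$, where $A=(1+\delta)\rho$. By the preceding step, Lemma 3 applies.

For Theorem 1(a), take $\delta=\varepsilon/20$ and $\rho=(1-\varepsilon)(2+\gamma)$. Since $t\to\infty$, we have $A/\delta=o(\ln n)$ and eventually $A/\lambda\le1-\varepsilon/2$. The cover has size at most $(1-\varepsilon/4)k\ln n$, a contradiction. The same argument proves Theorem 2(a).

For Theorem 1(b), take $\delta=1/20$. Now $\lambda=\Omega(\log L)$ and $\log L=O(\log n)$. If $\rho=c\log L$ with $c$ small enough, the cover has size at most $\frac12k\ln n$, again a contradiction. ∎

### A.3 Proof of Theorem 2(b)

Fix $d\ge3$. Given a $d$-uniform hypergraph on $K$ vertices, it is NP-hard to distinguish a minimum vertex cover of size at most $2K/d$ from one of size greater than $K/2$. This follows from Dinur et al. (2005, Lemmas 4.2 and 4.3), after their conversion to unweighted hypergraphs.

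Let $E$ be the edge set. Choose a polynomially bounded prime $q\ge\max\{|E|,d^4,256\}$ and put $\alpha=d^2/q$. A label is a pair $(e,f)$, where $e\in E$ and $f\in\mathbb F_q[v_1,\dots,v_d]$ has degree less than $d$ in each variable. Then $L\le q^{d^d+1}$ and $\alpha\le q^{-1/2}$, so $\gamma\le2(d^d+1)$.

Each vertex is a unit-cost model that reports $e$. If it is the $j$th vertex of $e$, it also reports a uniform $\theta\in\mathbb F_q$ and the restriction of $f$ to $v_j=\theta$.

Suppose a cover of size at most $2K/d$ exists, and query each of its vertices $d$ times. Some queried vertex lies in $e$. It returns $d$ distinct values of $\theta$, except with probability $d^2/(2q)=\alpha/2$. These restrictions determine $f$. Hence $\mathrm{OPT}+c_\Sigma\le3K$.

Suppose instead that every cover has size greater than $K/2$, and consider a plan of cost at most $dK/2$. At most $K/2$ vertices receive $d$ or more queries, so some edge contains none of them. For that edge, let $F$ be the product of the factors $v_j-\theta$ over all reported restrictions. It is nonzero and has degree less than $d$ in each variable. The $q$ polynomials in $f+\mathbb F_qF$ give identical responses. For uniform $f$, every aggregator therefore errs with probability at least $1-1/q$.

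Ratio $d/6$ would distinguish the two cases. Take the largest $d$ with $2(d^d+1)\le\Gamma$. ∎

### A.4 Proof of Theorem 2(c)

**Construction.** Start from set cover, with $K\ge2$, and let $d=\lfloor\log\log n\rfloor$. Choose a field $\mathbb F$ of characteristic two with $K2^d\le|\mathbb F|<2K2^d$, and a surjective $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2^d$. For $\sigma=(\sigma_1,\sigma_2)\in\mathbb F^2$, put $u_m=\varphi(\sigma_2\sigma_1^m)$.

For nonempty $T\subseteq[K]$ and uniform $\sigma$, the polynomial $\sum_{m\in T}\sigma_1^m$ vanishes with probability at most $2^{-d}$. When it does not vanish, $\sum_{m\in T}u_m$ is uniform. Thus

$$\Pr\Big(\sum_{m\in T}u_m=0\Big)\le2^{1-d}.\tag{7}$$

The labels are triples $(e,\sigma,f)$ with $f:\mathbb F_2^d\to\{0,1\}$. Their number is polynomial in $n$, so $d\ge\log\log L-O(1)$.

Model $m$ has unit cost and always reports $(e,\sigma)$. If $e\in U_m$, its response is *informative* with probability $1/K$. An informative response also gives a uniform bit $\theta$ and the restriction of $f$ to $\{v:\langle u_m,v\rangle=\theta\}$.

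**A cover gives a feasible plan.** Let $R=\lceil2\ln(4/\alpha)\rceil$, and query each set of a minimum cover $RK$ times. A queried model containing $e$ reports both values of $\theta$, except with probability $2e^{-R/2}\le\alpha/2$. The two restrictions determine $f$. Hence $\mathrm{OPT}+c_\Sigma\le(R+1)kK$.

**A feasible plan gives a cover.** Put $x_m=r_m/K$, $\lambda=d/16$ and $\delta=1/(4\lambda)$. Suppose $e$ violates the hypothesis of Lemma 3. Draw $\sigma$ and $f$ uniformly. Each of the following events has probability at most $1/8$.

- There are more than $d/2$ informative responses. Their expected number is less than $\lambda$, so Markov's inequality applies.
- Some model gives two informative responses. The probability is at most $\sum_{m\ni e}x_m^2/2\le\delta\lambda/2$.
- At most $d/2$ models are informative, but their vectors $u_m$ are linearly dependent. The set of informative models is independent of $\sigma$, so (7) bounds the probability by $2^{1-d/2}$.

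Outside these events, each informative model reports one bit $\theta_m$, and the equations $\langle u_m,v\rangle=1-\theta_m$ have a common solution $v$. The value $f(v)$ is unobserved and remains uniform. Every aggregator therefore has average error at least $\frac58\cdot\frac12>2\alpha$.

If $\rho\le\lambda/(2(R+1))$, Lemma 3 applies with $A=\lambda/2$. It gives a cover of size at most $\big(2\lambda^2+(1+\ln n)/2\big)k\le\frac34k\ln n$, a contradiction. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

Split $\sum_xP(x)^{1-s}Q(x)^s$ using the weights $\phi$ and $1-\phi$. Hölder's inequality bounds it by

$$(\mathbb E_P\phi)^{1-s}(\mathbb E_Q\phi)^s+(\mathbb E_P[1-\phi])^{1-s}(\mathbb E_Q[1-\phi])^s,$$

which gives (1).

Put $s_0=a/(a+b)$ and $\tau=ab/(a+b)\ge\min\{a,b\}/2$. By (1),

$$\psi_{s_0}\ge\tau-1\ge\big(1-2/\min\{a,b\}\big)\tau .$$

Concavity and $\psi_0=\psi_1=0$ give $\psi_s\ge\psi_{s_0}\min\{s/s_0,(1-s)/(1-s_0)\}$. Since $\tau/s_0=b$ and $\tau/(1-s_0)=a$, this is (2). ∎

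### B.2 Proof of Theorem 3

For an integer plan, Markov's inequality and a union bound show that the MAP error under $y$ is at most

$$\sum_{z\ne y}\big(\pi(z)/\pi(y)\big)^{s^*}2^{-\Psi_{s^*}(r;y,z)},$$

as in Dean et al. (2026, Theorem 2). Every integer solution of (3) is therefore MAP-feasible.

Let $r^*$ attain $\mathrm{OPT}$, and fix a feasible aggregator for it. For fixed $y$, let $q_z$ be the probability that it outputs $z$ under $y$. Put $a_z=\min\{\log(1/q_z),(1+\gamma)t\}$. Then $a_z\ge t$, and

$$\sum_{z\ne y}2^{-a_z}\le\sum_{z\neq y}q_z+L\cdot\frac\alpha L\le2\alpha .$$

Apply (2) to the test that the output is $z$, with $a=a_z$ and $b=t$. Writing $\rho=(2+\gamma+2\beta)(t+1)/(t-2)$, we obtain

$$\Psi_{s^*}(\rho r^*;y,z)\ge\Big(1+\frac1t\Big)\min\{(1+\beta)a_z,\ (1+\gamma+\beta)t\}\ge a_z+\beta t+1.$$

Summing over $z$ shows that $\rho r^*$ satisfies (3). So (3) has value at most $\rho\,\mathrm{OPT}$.

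The feasible region of (3) is convex and closed upward. Its coefficients can be computed to any polynomial number of bits. Each nonzero coefficient is at least $2^{-\mathrm{poly}}$, so the search can be confined to a box of side $2^{\mathrm{poly}}$.

Weak optimization by the ellipsoid method (Grötschel et al. 1988) gives a point within $1/2$ of the region in every coordinate, whose cost exceeds the optimum by at most $c_\Sigma/2$. Add $1/2$ to each coordinate and round up. The result satisfies (3) and costs at most $\rho\,\mathrm{OPT}+2c_\Sigma$. ∎

### B.3 Proof of Proposition 1

For (4), apply (2) to the test that the output is $z$, with $a=t_y$ and $b=t_z$.

For (5), put $s=t/h\le1/2$. Run the aggregator on independent responses drawn from the reference $Q$, and let $q_y$ be the probability that it outputs $y$. Apply (1) to the test that the output is not $y$. Since $\sum_yq_y\le1$, concavity gives

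$$\frac1{|S|}\sum_{y\in S}2^{-\Psi_s(r;y,Q)}\le2^{-(1-s)t}+|S|^{-s}\le2^{-t/2}+2^{-t}\le2^{-t/4}.$$

Jensen's inequality now gives (5). ∎

### B.4 Proof of Lemma 2

Let $X_i$ be the $i$th response in the block, $P_i$ its distribution under $y$, and $F_i$ the recorded predictive distribution. Given the past, each factor of

$$\prod_i\Big(\frac{F_i(X_i)}{P_i(X_i)}\Big)^s2^{\psi_s(P_i,F_i)}$$

has mean one. The product therefore has mean one.

Also, $\prod_iF_i(X_i)$ is the average likelihood over $S$, so it is at least $\prod_iP_i(X_i)/|S|$. Hence

$$\mathbb E_y\,2^{\sum_i\psi_s(P_i,F_i)}\le|S|^s .$$

Model $m$ occurs at least $128r_m$ times in the block. By convexity in the second argument, $\sum_i\psi_s(P_i,F_i)\ge128\,\Psi_s(r;y,\widehat Q)$. Markov's inequality completes the proof. ∎

### B.5 Proof of Proposition 2

**Step 1.** For $i<J$, the list $S_i$ always has size at most $2J2^{h_i}\le2^{2h_i}$. The same bound holds for $S_J$, since $h_J\ge\log L$. In particular, $\log|S_{i+1}|\le4h_i$.

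Let $y$ be the true label, with $t=t_y<\log L$. Its *level* is the least $i$ with $y\in S_i$, initially $J$. Suppose its level is $i+1$ before a block. Apply Lemma 2 with $s=t/h_i$ and $x=3t$, conditionally on the earlier blocks. Except with probability $2^{-3t}$,

$$\Psi_{t/h_i}(r;y,\widehat Q)\le7t/128\le t/16 .$$

In that case the level decreases unless there is an overflow. If no overflow occurs and $y$ never reaches $S_0$, at least $J$ of the $2J$ blocks were exceptional. This has probability at most $\binom{2J}J2^{-3tJ}\le4\cdot2^{-3t}$.

**Score comparisons.** Now let $y$ be any true label. Fix $z\ne y$ and put $s=t_y/(t_y+t_z)$. By hypothesis, $\Psi_s(r;y,z)\ge\tau_{yz}/8$. The exponent $\psi_s$ of $J$ blocks is thus at least $16J\tau_{yz}$. Markov's inequality and the identity $s(t_y-t_z)=t_y-2\tau_{yz}$ give

$$\Pr\nolimits_y(\text{score of }z\ge\text{score of }y)\le2^{-8Js(t_y-t_z)-16J\tau_{yz}}=2^{-8Jt_y}.\tag{8}$$

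**Steps 2 and 3.** Each step uses fresh blocks, so (8) holds conditionally on its list of rivals.

In Step 2, label $y$ has at most $2^{2h_0}=2^{4Jt_y}$ rivals if $t_y<\log L$, and at most $L\le2^{t_y}$ rivals otherwise. In Step 3 it has at most $J$ rivals, because there are at most $J$ classes with $t<\log L$. Each step therefore discards $y$ with probability at most $2^{-4t_y}$.

Apart from overflow, the total error is at most

$$4\cdot2^{-3t_y}+2\cdot2^{-4t_y}\le2^{-2t_y}/2\le\alpha_y/2 .$$

Labels with $t_y\ge\log L$ bypass Step 1, so overflow does not affect their bound. ∎

### B.6 Proof of Theorem 4

**Termination.** We have $\psi_s(p_{m,y},Q_m)\le\log(1/p_{\min})$, so every normalized constraint has entries at most $\Lambda-1$. Also $\sum_mr_m\le B/c_{\min}$. Rounding a cut up to accuracy $c_{\min}/(6B)$ therefore gives the required $g'$.

Let $r^*$ be an optimal plan and suppose $B\ge\mathrm{OPT}$. Put $\kappa=c_{\min}/(\Lambda B)$ and

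$$W=\sum_mw_m,\qquad\Phi=\sum_m\frac{c_mr^*_m}B\ln w_m .$$

Since $w_m\ge1$ and $C(r^*)\le B$, we always have $\Phi\le\ln W$. Initially $\Phi=0$ and $W=K$.

An update multiplies $W$ by $1+\kappa\,g'\cdot r\le e^{\kappa/2}$. Using $\ln(1+x)\ge x\ln2$ on $[0,1]$, it raises $\Phi$ by at least $\kappa\ln2\;g'\cdot r^*$. By Proposition 1, this is at least $\kappa\ln2$.

As $\ln2-1/2>1/6$, there can be at most $6\ln K/\kappa$ updates. The algorithm therefore returns before it doubles this $B$. The empty plan is infeasible, so $\mathrm{OPT}\ge c_{\min}$, and the final budget satisfies $B\le2\,\mathrm{OPT}$.

**Cost.** The returned plan costs at most

$$4J(128B+c_\Sigma)\le1024J\,(\mathrm{OPT}+c_\Sigma),$$

and $J\le2+\log(1+\gamma)$.

**Feasibility.** A returned candidate satisfies the hypothesis of Proposition 2. It is feasible unless some label with $t_y<\log L$ has overflow probability greater than $\alpha_y/2$. For such a label, $\alpha_y>L^{-2}$.

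If the $j$th candidate has this defect, all its simulations avoid overflow with probability at most $e^{-j-\log(1/\zeta)}\le\zeta2^{-j}$. Summing over $j$ bounds the failure probability by $\zeta$.

**Running time.** A block has at most $256\,\mathrm{OPT}/c_{\min}+K$ queries. The numbers of candidates and simulations are polynomial in the stated parameters. The weights, posteriors and forecasts are rationals of polynomial length, and rational distributions can be sampled exactly in expected polynomial time. Every comparison involving $\Psi_s$ has a constant-factor margin, so polynomially many bits of precision suffice. ∎
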